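# Exact Failure Exponents of OLS and Block OLS Beyond the Mutual Incoherence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu et al. proposed that orthogonal least squares (OLS)-type algorithms recover $K$-sparse signals up to about $K=2/(3\mu)$, where $\mu$ is the coherence. Coherence cannot guarantee uniform recovery beyond about $1/(2\mu)$, so such a condition must allow exceptional supports. We determine how many there can be. Let $K\to\infty$, $K\mu\to c\in(1/2,1)$, $N/K\to\infty$ and $\log N=o(K)$. Among matrices with $N$ unit columns and coherence at most $\mu$, the largest fraction of supports on which $K$ iterations of OLS fail for some coefficients is
$$(K/N)^{(E(c)+o(1))K},\qquad E(c)=\frac{1-\sqrt{2c-1}}{2c}.$$
For matrices of bounded spectral norm we obtain a larger exponent, which is attained by Steiner equiangular tight frames. The sharp constant for recovery on almost all supports is $1$, with no assumption on the spectral norm. The same results hold for block OLS with fixed block length. They do not extend to multiple OLS with $L\ge3$ selections per iteration. For $c>1/(L-1)$ and $K\ll N\ll K^2$, we construct $(N-1)\times N$ matrices on which almost every support carries a signal that this algorithm can miss.

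## I. Introduction

Compressed sensing asks for a $K$-sparse vector $\mathbf x\in\mathbb R^N$ given $\mathbf y=\mathbf D\mathbf x\in\mathbb R^M$. Standard decoders include basis pursuit (BP), which minimizes the $\ell_1$-norm, and greedy methods such as orthogonal matching pursuit (OMP) and orthogonal least squares (OLS). Multiple OLS (MOLS) selects several atoms per iteration [2], and block OLS (BOLS) selects a whole block.

Sharp restricted isometry conditions are known for OLS [3]. Conditions on the coherence $\mu$ are easier to verify. The inequality $K<\frac12(\mu^{-1}+1)$ suffices for OMP [4] and OLS [5], and it has a block analogue [6]. When $\mu=1/(2K-1)$, two $K$-sparse signals can have the same measurements [7], [8, Th. 2]. The range extends to $K<1/\mu$ for sufficiently decaying coefficients [9].

Lu, Xu, Wang, Tian, Cui and Wang [1, Ths. 2 and 4] state conditions for OLS, MOLS and BOLS with general coefficients in which the constant $1/2$ becomes $2/3$ asymptotically. Their proof bounds the correlations of wrong atoms by $\mu$, but controls the Gram matrix of the correct atoms by an estimate for Gaussian matrices. In view of [7], the conclusion cannot hold for every matrix and every support. It might still hold for every matrix and most supports. This raises two questions: how large can the constant then be, and how many supports must be excluded?

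The closest earlier work concerns random subdictionaries [10]–[14]. It bounds $\|\mathbf D_S^T\mathbf D_S-\mathbf I\|$ for a random support $S$ under further assumptions, typically on $\|\mathbf D\|$. When this deviation tends to zero, the exact recovery condition of [4] follows for $K\mu\le1-\varepsilon$. Coherence alone cannot make the deviation small, since it equals $(K-1)\mu$ on every support if all inner products equal $\mu$. To our knowledge, the exact decay rate of the fraction of bad supports has not been determined, even for tight frames.

Our contributions are as follows. Unless stated otherwise, $K\to\infty$, $K\mu\to c$, $N/K\to\infty$ and $\log N=o(K)$.

1. For $1/2<c<1$, we bound the fraction of bad supports for every matrix and construct matrices that attain the exponent. For $c>1$, almost all supports can be bad. The results cover OLS and BOLS with fixed block length, and the positive result extends to Gaussian noise.
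2. For matrices of bounded spectral norm, we find a larger exponent. It is attained by a family that meets the Welch bound.
3. For $c>1/2$, BP has exponent $1/(2c)$, which is optimal among all decoders. In contrast, MOLS with $L\ge3$ can fail on almost all supports when $c>1/(L-1)$ and $N=o(K^2)$.

Section II fixes the model. Sections III and IV treat noiseless and noisy recovery. Section V compares the exponents, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notations

The matrix $\mathbf D$ has $n$ blocks $\mathbf D[i]$ of $d$ columns each, so $N=nd$. Vectors are partitioned in the same way. We write $\|\cdot\|$ for the Euclidean and spectral norms, and
$$\|\mathbf x\|_{2,1}=\sum_i\|\mathbf x[i]\|,\qquad \|\mathbf x\|_{2,\infty}=\max_i\|\mathbf x[i]\|.$$
For a set $S$ of blocks, $\mathbf D_S$ is the corresponding submatrix and $\mathbf G_S=\mathbf D_S^T\mathbf D_S$. The projector onto the orthogonal complement of its span is $\mathbf P_S^\perp$. Logarithms are natural.

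### B. Sparse signal model

**Definition 1.** The matrix $\mathbf D$ is *$\theta$-incoherent* if each block has orthonormal columns and $\|\mathbf D[i]^T\mathbf D[j]\|\le\theta$ for $i\ne j$.

For $d=1$, this means $\mu\le\theta$. The selections of BOLS depend only on the spans of the blocks. A matrix with unit columns, block-coherence $\mu_B$ and sub-coherence $\nu$ [6] can therefore be orthonormalized blockwise if $(d-1)\nu<1$. This gives $\theta=d\mu_B/(1-(d-1)\nu)$.

A support is a set of $k$ blocks, so $K=kd$. By *regime $\mathcal R(c)$* we mean a sequence of parameters with $d$ fixed and
$$k\to\infty,\qquad k\theta\to c,\qquad n/k\to\infty,\qquad \log n=o(k).$$

### C. OLS-type algorithms

Given the selected set $T$, the *score* of $j\notin T$ is
$$\big(\|\mathbf P_T^\perp\mathbf y\|^2-\|\mathbf P_{T\cup\{j\}}^\perp\mathbf y\|^2\big)^{1/2}.$$
BOLS adds a block of largest score, and OLS is the case $d=1$. MOLS, also with $d=1$, adds $L$ atoms of largest scores. Each algorithm stops after $k$ iterations or when the residual vanishes. As in [4], [5], ties are resolved unfavorably.

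**Definition 2.** A support $S$ is *bad* for an algorithm if, for some $\mathbf x$ with support $S$, the algorithm applied to $\mathbf D\mathbf x$ stops without having selected all of $S$. The fraction of the $\binom nk$ supports that are bad for BOLS is $f(\mathbf D,k)$.

## III. Exact Recovery Conditions

### A. Conditions for OLS and BOLS

We measure a support by
$$\Lambda(S)=\min_{\mathbf z\ne\mathbf 0}\frac{\|\mathbf D_S\mathbf z\|^2}{\theta\|\mathbf z\|_{2,1}^2},$$
a variant of the compatibility constant [15]. Throughout this subsection, $\mathbf D$ is $\theta$-incoherent. The first lemma adapts the usual greedy argument [4], [6]. The noiseless case is $\tau=0$.

**Lemma 1.** Let $\mathbf y=\mathbf D\mathbf x+\boldsymbol\xi$, where $\mathbf x$ has support $S$ and $\Lambda(S)\ge\lambda>1+\theta$. Suppose that $\|\mathbf D[i]^T\boldsymbol\xi\|\le\tau$ for $i\in S$ and $\|\mathbf D[j]^T\mathbf P_S^\perp\boldsymbol\xi\|\le\tau$ for $j\notin S$. If
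$$\min_{i\in S}\|\mathbf x[i]\|>\frac{2(\lambda+1)\tau}{\lambda-1-\theta},$$
then BOLS selects $S$ in $k$ iterations.

*Proof:* See Appendix A.

It remains to count the supports with small $\Lambda$. For $0<b<1$ and $0\le u\le b$, define
$$\Psi_b(u)=\frac{u}{1-u}+\frac{b-u}{(1-u)^2},\qquad \Psi_b^0(u)=\frac{u}{1-u}+b-u .$$
Both functions equal $b$ at $u=0$ and increase strictly on $[0,b]$. The next lemma shows that a distribution of atoms can have substantial negative average correlation only if it puts substantial mass on a small set.

**Lemma 2.** Let $\kappa>0$, $b=\kappa\theta<1$ and $0<\delta<1$. Let $(I,\mathbf v)$ be a finitely supported random element of $\{1,\dots,n\}\times\mathbb R^d$ with $\pi_i=\mathrm P\{I=i\}\le1/\kappa$, and let $(I',\mathbf v')$ be an independent copy. Set $A=\{i:\pi_i>\delta/\kappa\}$, $u=b\,\pi(A)$ and
$$Q=\mathbb E\|\mathbf v\|^2+\kappa\,\mathbb E\big[1_{I\ne I'}\langle\mathbf D[I]\mathbf v,\mathbf D[I']\mathbf v'\rangle\big].$$
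Then
$$Q\ge\frac{(1-\delta)b}{\Psi_b(u)}\,(\mathbb E\|\mathbf v\|)^2,\tag{1}$$
$$Q\ge\frac{(1-\delta)b}{\Psi_b^0(u)}\,(\mathbb E\|\mathbf v\|)^2-\sqrt\delta\,\|\mathbf D\|^2\,\mathbb E\|\mathbf v\|^2.\tag{2}$$

*Proof:* See Appendix B.

Mass on a small set costs entropy. Combining this fact with the conditioning technique of Montanari [16] and Raghavendra and Tan [17] gives the count.

**Lemma 3.** Fix $0<p<c<1$ and $1\le\lambda\le2$ with $\lambda\Psi_c(p)<1$. In regime $\mathcal R(c)$, a uniformly random support satisfies
$$\mathrm P\{\Lambda(S)\le\lambda\}\le(k/n)^{(p/c-o(1))k}.$$
If $\log\|\mathbf D\|=o(\log(n/k))$, it suffices that $\lambda\Psi_c^0(p)<1$.

*Proof:* See Appendix C.

**Theorem 1.** Let $1/2<c<1$. In regime $\mathcal R(c)$, every sequence of $\theta$-incoherent matrices satisfies
$$f(\mathbf D,k)\le(k/n)^{(E(c)-o(1))k},\qquad E(c)=\frac{1-\sqrt{2c-1}}{2c}.$$
If $\log\|\mathbf D\|=o(\log(n/k))$, then $E(c)$ can be replaced by
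$$E_0(c)=\frac{\sqrt{(1-c)(5-c)}-(1-c)}{2c}.$$

*Proof:* The equation $\Psi_c(p)=1$ is equivalent to $c=p^2+(1-p)^2$, and its root in $(0,1/2)$ is $cE(c)$. For any smaller $p>0$, choose $\lambda\in(1,2]$ with $\lambda\Psi_c(p)<1$. Eventually $\lambda>1+\theta$, so every bad support has $\Lambda(S)<\lambda$ by Lemma 1. Apply Lemma 3 and let $p\uparrow cE(c)$. The second claim follows in the same way from $\Psi^0_c(cE_0(c))=1$. ∎

**Remark 1.** For every $c\in(0,1)$, we have $f(\mathbf D,k)\to0$ even without the assumption $\log n=o(k)$. To see this, first draw $n'=\min\{n,k^2\}$ blocks uniformly, and then draw $S$ among them. The value $\Lambda(S)$ depends only on the blocks in $S$. The first bound of Lemma 3 holds for every sequence of matrices, hence uniformly, so it applies to the drawn submatrix with a small $p>0$ and some $\lambda>1$.

### B. Matrices that attain the exponents

**Theorem 2.** Consider any sequence in regime $\mathcal R(c)$, and any $M$ with $M\theta^2/\log n\to\infty$.

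(a) If $1/2<c<1$, there are $\theta$-incoherent $M\times nd$ matrices with
$$f(\mathbf D,k)=(k/n)^{(E(c)+o(1))k}.$$

(b) If $c>1$, there are such matrices with $f(\mathbf D,k)\ge1-k/n$ for all large $k$.

*Proof:* See Appendix D.

**Remark 2.** These matrices can be strongly compressive, for example with $n=k^3$ and $M\approx k^2\log^2k$. In (a), a fixed set of about $E(c)k$ mutually obtuse atoms spoils almost every support that contains it. The other atoms share a small common component, which lets them partly cancel that set. Remark 1 and part (b) show that the sharp constant for almost all supports is $1$.

The largest sparsity levels in [1] are evaluated at the Welch bound, so we next consider matrices that meet it. We use the following Steiner frames [18].

Let $v$ be a power of two. Delete the all-ones row from a Sylvester–Hadamard matrix of order $v$, and scale the result by $(v-1)^{-1/2}$. Index the rows of $\mathbf F_v$ by the edges of the complete graph on $v$ vertices. Each vertex contributes $v$ columns, which equal the scaled matrix on the incident edges and vanish elsewhere.

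Thus $\mathbf F_v$ has size $\binom v2\times v^2$. With $\theta=1/(v-1)$, two columns of one vertex have inner product $-\theta$, and two columns of different vertices have inner product $\pm\theta$. Also $\mathbf F_v\mathbf F_v^T=\frac{2v}{v-1}\mathbf I$.

**Theorem 3.** Let $d$ be fixed, $v\to\infty$, $n=v^2$ and $k/v\to c\in(1/2,1)$. Then
$$f(\mathbf F_v\otimes\mathbf I_d,k)=(k/n)^{(E_0(c)+o(1))k}.$$

*Proof:* See Appendix E.

The failures constructed for Theorems 2 and 3 occur in the first iteration and do not depend on how ties are resolved.

### C. Comparison with BP and MOLS

For a general decoder, call $S$ bad if some signal with support $S$ is not recovered.

**Theorem 4.** Let $d=1$ and $c>1/2$. In regime $\mathcal R(c)$, for every sequence of $\theta$-incoherent matrices, at most a fraction $(k/n)^{(1/(2c)-o(1))k}$ of the supports are bad for BP. For some such sequence, at least a fraction $(k/n)^{(1/(2c)+o(1))k}$ are bad for any given decoder.

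*Proof:* See Appendix F.

For $1/2<c<1$, the exponent of OLS is therefore exactly $1-\sqrt{2c-1}$ times the optimal one.

In [1], MOLS is given the same condition as OLS. For $L\ge3$, excluding a vanishing fraction of supports does not make that condition valid.

**Theorem 5.** Let $d=1$, and fix $L\ge3$ and $c>1/(L-1)$. In regime $\mathcal R(c)$ with $n=o(k^2)$, there are $\theta$-incoherent $(n-1)\times n$ matrices for which a fraction $1-o(1)$ of the supports are bad for MOLS.

*Proof:* See Appendix G.

**Remark 3.** For $L=4$ and $c=0.4$, OLS recovers every $k$-sparse signal with these matrices, while almost every support is bad for MOLS.

The constant $1/(L-1)$ cannot be lowered below $1/L$. By [8, Th. 3], after $g<k$ correct and $b$ wrong selections, the atom of largest score is correct if $\mu<1/(2k-g+b-1)$. After $t<k$ MOLS iterations with $g\ge t$, this denominator is at most $Lk-1$. Hence no support is bad when $\mu<1/(Lk-1)$.

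## IV. Noisy Recovery Conditions

Now let $\mathbf y=\mathbf D\mathbf x+\boldsymbol\xi$ with $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$.

**Theorem 6.** Fix $0<p<c<1$ and $1<\lambda\le2$ with $\lambda\Psi_c(p)<1$. Consider $\theta$-incoherent matrices in regime $\mathcal R(c)$. For large $k$, all but a fraction $(k/n)^{(p/c-o(1))k}$ of the supports $S$ have the following property. For each $\eta\in(0,1)$, with probability at least $1-\eta$, BOLS selects $S$ for every $\mathbf x$ with support $S$ and
$$\min_{i\in S}\|\mathbf x[i]\|>\frac{2(\lambda+1)}{\lambda-1-\theta}\,\sigma\Big(\sqrt d+\sqrt{2\log(n/\eta)}\Big).$$

*Proof:* Each of the $n$ noise vectors in Lemma 1 is a centered Gaussian vector in $\mathbb R^d$ with covariance at most $\sigma^2\mathbf I$. Its norm exceeds $\sigma(\sqrt d+s)$ with probability at most $e^{-s^2/2}$. Apply a union bound and Lemmas 1 and 3. ∎

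For $1/2<c<1$, every exponent below $E(c)$ is thus available at amplitudes of order $\sigma\sqrt{\log(n/\eta)}$. This is the order known for OMP below the uniform threshold [19]. The amplitude conditions in [1] grow as $\sigma\sqrt M$.

## V. Numerical Comparisons

Table I evaluates the formulas above. An entry $E$ means that the extremal fraction of bad supports is $(k/n)^{(E+o(1))k}$. At the constant proposed in [1], the two OLS exponents are $(3-\sqrt3)/4$ and $(\sqrt{13}-1)/4$.

**Table I. Failure exponents**

| $c$ | OLS, all matrices | OLS, bounded spectral norm | BP, all matrices |
|---|---|---|---|
| $\downarrow 1/2$ | 1 | 1 | 1 |
| 0.6 | 0.461 | 0.772 | 0.833 |
| 2/3 | 0.317 | 0.651 | 0.750 |
| 0.8 | 0.141 | 0.448 | 0.625 |
| 0.9 | 0.059 | 0.300 | 0.556 |
| $\uparrow 1$ | 0 | 0 | 0.500 |

## VI. Conclusion

For OLS and BOLS with fixed block length and $n/k\to\infty$, the constant $2/3$ of [1] is valid on almost all supports. It can be raised to any constant below $1$ and to none above $1$. Between $1/2$ and $1$, we found the exact exponent of the exceptional fraction when $\log n=o(k)$. For MOLS, the constant must decrease with the number of selections per iteration, even on typical supports. We have not determined the exponent for larger $n$, for growing block length, or for MOLS.

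## Appendix A: Proof of Lemma 1

For any $\mathbf z$, put $U=\|\mathbf G_S\mathbf z\|_{2,\infty}$. We have $\lambda\theta\|\mathbf z\|_{2,1}^2\le\mathbf z^T\mathbf G_S\mathbf z\le U\|\mathbf z\|_{2,1}$, so
$$\theta\|\mathbf z\|_{2,1}\le U/\lambda,\qquad \|\mathbf z\|_{2,\infty}\le U+\theta\|\mathbf z\|_{2,1}\le(1+1/\lambda)U.\tag{3}$$
In particular, $\|\mathbf D_S^\dagger\boldsymbol\xi\|_{2,\infty}\le(1+1/\lambda)\tau$.

Suppose that $T\subsetneq S$ has been selected. The residual is $\mathbf r=\mathbf D_S\mathbf z+\mathbf P_S^\perp\boldsymbol\xi$, where $\mathbf z$ agrees with $\mathbf x_S+\mathbf D_S^\dagger\boldsymbol\xi$ on $S\setminus T$. Hence $\|\mathbf z\|_{2,\infty}>(\lambda+1)\tau/(\lambda-1-\theta)$, and (3) gives
$$U>\lambda\tau/(\lambda-1-\theta).\tag{4}$$

The score of block $j$ is the norm of the projection of $\mathbf r$ onto the span of $\mathbf B_j=\mathbf P_T^\perp\mathbf D[j]$. Here $\mathbf B_j^T\mathbf r=\mathbf D[j]^T\mathbf r$ and $\|\mathbf B_j\|\le1$. Since $\mathbf D_S^T\mathbf r=\mathbf G_S\mathbf z$ vanishes on $T$, some block in $S\setminus T$ has score at least $U$.

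For $j\notin S$ and any $\mathbf z'$,
$$\|\mathbf D[j]^T\mathbf D_S\mathbf z'\|\le\theta\|\mathbf z'\|_{2,1}\le\sqrt{\theta/\lambda}\,\|\mathbf D_S\mathbf z'\|.$$
The singular values of $\mathbf B_j$ are therefore at least $\sqrt{1-\theta/\lambda}\ge1-\theta/\lambda$. By (3), the score of $j$ is at most $(U/\lambda+\tau)/(1-\theta/\lambda)$. This is less than $U$ by (4), so the next selection is correct. ∎

## Appendix B: Proof of Lemma 2

Let $B$ be the complement of $A$, and let $\mathbf m_i=\mathbb E[\mathbf v1_{I=i}]$. For $C\in\{A,B\}$, put
$$\mathbf y_C=\sum_{i\in C}\mathbf D[i]\mathbf m_i,\qquad W_C=\mathbb E[\|\mathbf v\|^21_{I\in C}].$$
Also put $X=\mathbb E[\|\mathbf v\|1_{I\in A}]$ and $Y=\mathbb E[\|\mathbf v\|1_{I\in B}]$. Since $\|\mathbf m_i\|^2\le\pi_i\mathbb E[\|\mathbf v\|^21_{I=i}]$,
$$\kappa\sum_{i\in A}\|\mathbf m_i\|^2\le W_A,\qquad \kappa\sum_{i\in B}\|\mathbf m_i\|^2\le\delta W_B.\tag{5}$$
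Define
$$s=W_A+\kappa\Big(\|\mathbf y_A\|^2-\sum_{i\in A}\|\mathbf m_i\|^2\Big),\qquad w=\kappa\langle\mathbf y_A,\mathbf y_B\rangle.$$
We have $Q=W_A+W_B+\kappa(\|\mathbf y_A+\mathbf y_B\|^2-\sum_i\|\mathbf m_i\|^2)$, so
$$Q\ge s+2w+\kappa\|\mathbf y_B\|^2+(1-\delta)W_B.\tag{6}$$

If $u=0$, then $Q\ge(1-\delta)Y^2$, which proves both claims. Otherwise set $R=(1-u)/u$ and $q=b-u$. If $q=0$, then $Y=0$ and the terms $Y^2/q$ below are read as zero.

The Cauchy–Schwarz inequality gives $W_A\ge bX^2/u$ and $W_B\ge bY^2/q$. Incoherence and (5) give
$$s\ge W_A-bX^2\ge bRX^2,\qquad w\ge-bXY,\qquad s\ge\kappa\|\mathbf y_A\|^2.$$
For $\phi\in[0,1]$, the last inequality implies
$$\phi^2s+2\phi w+\kappa\|\mathbf y_B\|^2\ge\kappa\|\phi\mathbf y_A+\mathbf y_B\|^2\ge0.$$
Consequently,
$$s+2w+\kappa\|\mathbf y_B\|^2\ge b\big[(1-\phi^2)RX^2-2(1-\phi)XY\big].$$
Take $\phi=Y/(RX)$ if $Y<RX$, and $\phi=1$ otherwise. The bracket equals $\Delta^2/R$, where $\Delta=\max\{RX-Y,0\}$. By (6),
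$$Q\ge(1-\delta)b\,(\Delta^2/R+Y^2/q).$$
Since $X+Y\le\Delta/R+Y/(1-u)$, the Cauchy–Schwarz inequality gives
$$(X+Y)^2\le\Big(\frac{\Delta^2}R+\frac{Y^2}q\Big)\Big(\frac1R+\frac q{(1-u)^2}\Big).$$
The last factor is $\Psi_b(u)$, which proves (1).

For (2), inequality (5) gives
$$2|w|\le2\|\mathbf D\|^2\sqrt{\delta W_AW_B}\le\sqrt\delta\,\|\mathbf D\|^2\,\mathbb E\|\mathbf v\|^2.$$
By (6), $Q\ge(1-\delta)b(RX^2+Y^2/q)-2|w|$. Finally, $(X+Y)^2\le(RX^2+Y^2/q)(1/R+q)$ and $1/R+q=\Psi_b^0(u)$. ∎

## Appendix C: Proof of Lemma 3

Let $\Psi$ denote $\Psi_c(p)$ for the first claim and $\Psi_c^0(p)$ for the second. Fix $\delta_0,\varepsilon\in(0,1/4)$ so small that
$$\gamma:=c\Big(\frac{1-\delta_0}{\Psi}-\lambda\Big)>4\big(24\varepsilon+9\sqrt{\delta_0}\big).\tag{7}$$
Put $\delta=\delta_0$ for the first claim and $\delta=\delta_0/\|\mathbf D\|^4$ for the second. In both cases, $\delta\le\delta_0$ and $\log(2/\delta)=o(\log(n/k))$. Let $\mathcal B=\{S:\Lambda(S)\le\lambda\}$, which we may assume is nonempty.

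*Step 1: bounded witnesses.* For each $S\in\mathcal B$, fix a minimizer $\mathbf x$ of $\mathbf x^T\mathbf G_S\mathbf x$ subject to $\|\mathbf x\|_{2,1}=k$. Let $\mathbf s[i]=\mathbf x[i]/\|\mathbf x[i]\|$, with $\mathbf s[i]=\mathbf 0$ on zero blocks.

Every $\mathbf x'$ with $\langle\mathbf s,\mathbf x'\rangle=k$ has $\|\mathbf x'\|_{2,1}\ge k$. Thus $\mathbf x$ also minimizes the quadratic form on this hyperplane, which gives $\mathbf G_S\mathbf x=\Lambda(S)\theta k\,\mathbf s$. For large $k$, it follows that
$$\|\mathbf x[i]\|\le(\lambda+1)\theta k\le3.$$
Round each $\mathbf x[i]$ to a nearest point of a fixed finite $\varepsilon$-net $\mathcal V$ of the ball of radius $3$ in $\mathbb R^d$, with $\mathcal V$ contained in that ball.

Choose $S$ uniformly from $\mathcal B$ and list it in uniformly random order as $I_1,\dots,I_k$. Let $Z_l=(I_l,\mathbf v_l)$, where $\mathbf v_l$ is the rounded block at $I_l$. The sequence $(Z_l)$ is exchangeable. For $z=(i,\mathbf v)$ and $z'=(i',\mathbf v')$, define
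$$F(z,z')=\|\mathbf v\|^2+\frac c\theta1_{i\ne i'}\langle\mathbf D[i]\mathbf v,\mathbf D[i']\mathbf v'\rangle-\lambda c\|\mathbf v\|\|\mathbf v'\|.$$
Then $|F|\le36$, and rounding changes $F$ by at most $24\varepsilon$. Divide the inequality $\mathbf x^T\mathbf G_S\mathbf x\le\lambda\theta\|\mathbf x\|_{2,1}^2$ by $k$. For every outcome, we obtain
$$\frac1{k^2}\sum_{l,l'}F(Z_l,Z_{l'})\le24\varepsilon+o(1),\qquad \frac1k\sum_l\|\mathbf v_l\|\ge1-\varepsilon.\tag{8}$$

*Step 2: conditioning.* Let $H$ denote Shannon entropy, and put $H_t=H(Z_{t+1}\mid Z_{\le t})$. By exchangeability, the conditional mutual information of $Z_{t+1}$ and $Z_{t+2}$ given $Z_{\le t}$ is $H_t-H_{t+1}$. These differences telescope, and $H_0\le\log(n|\mathcal V|)$.

With $T=\lceil\sqrt{k\log n}\,\rceil=o(k)$, some $t<T$ therefore has conditional mutual information at most $\log(n|\mathcal V|)/T=o(1)$. Fix this $t$. By Pinsker's and Markov's inequalities, the following holds for a set of values of $Z_{\le t}$ of probability $1-o(1)$: the conditional law of $(Z_{t+1},Z_{t+2})$ is within $o(1)$ in total variation of the product of its two equal marginals. Call these values *regular*.

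Removing the diagonal terms and the first $t$ indices changes the averages in (8) by $o(1)$, uniformly over outcomes. Condition on a regular value, and let $Z=(I,\mathbf v)$ and $Z'$ be independent with the conditional law of $Z_{t+1}$. The remaining variables are conditionally exchangeable, so for large $k$,
$$\mathbb EF(Z,Z')\le24\varepsilon+o(1),\qquad \mathbb E\|\mathbf v\|\ge1/2.\tag{9}$$

*Step 3: concentration on few blocks.* The indices $I_{t+1},\dots,I_k$ are distinct and have the same conditional law $\pi$. Hence $\pi_i\le1/\kappa$ with $\kappa=k-t$. Lemma 2 applies with $b=\kappa\theta\to c$, and
$$\mathbb EF(Z,Z')=Q-\lambda c(\mathbb E\|\mathbf v\|)^2+o(1).$$
Suppose that $u\le p$. By (1) or (2), and by monotonicity in $u$,
$$\mathbb EF(Z,Z')\ge\gamma/4-9\sqrt{\delta_0}-o(1).$$
This contradicts (7) and (9). Thus $\pi(A)>p/b$ for every regular value.

*Step 4: counting.* Since $|A|\le k/\delta$,
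$$H(\pi)\le\log2+\pi(A)\log\frac k\delta+(1-\pi(A))\log n\le\log n-\pi(A)\log\frac nk+\log\frac2\delta.$$
For values that are not regular, use $H(\pi)\le\log n$. Averaging gives
$$H(I_{t+1}\mid Z_{\le t})\le\log n-(p/c-o(1))\log(n/k).$$
Therefore
$$\begin{aligned}\log(k!\,|\mathcal B|)=H(I_1,\dots,I_k)&\le t\log(n|\mathcal V|)+(k-t)H(I_{t+1}\mid Z_{\le t})\\&\le k\log n-(p/c-o(1))\,k\log(n/k).\end{aligned}$$
Since $k!\binom nk\ge(n/2)^k$ for large $k$, the lemma follows. ∎

## Appendix D: Proof of Theorem 2

It suffices to treat $d=1$. For general $d$, construct $\mathbf D$ with $\lfloor M/d\rfloor$ rows, take $\mathbf D\otimes\mathbf I_d$, and pad with zero rows. Placing each scalar coefficient in the first coordinate of its block preserves the scores of the first iteration.

In dimension $M'$, there are $n$ unit vectors with coherence at most $2\sqrt{(\log n)/M'}$. This follows from Hoeffding's inequality and a union bound for random sign vectors. When $M'$ is proportional to $M$, this coherence is $o(\theta)$.

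*(a)* Fix $p\in(cE(c),1/2)$, and set
$$m=\lceil p/\theta\rceil,\quad R=\frac{1-p}p>1,\quad \alpha=\sqrt{\frac{1-(m-1)\theta}m},\quad \beta=\frac\theta\alpha,\quad \zeta=\frac{\theta+\beta^2}{\sqrt{1-\beta^2}}.$$
Then $\alpha^2\sim R\theta$, $\beta^2\sim\theta/R$ and $\zeta=O(\theta)$.

Partition the column indices into $\{0\}$, a set $A$ of size $m$, and a set $B$. In three mutually orthogonal subspaces, choose:

- orthonormal vectors $\mathbf e_1,\mathbf e_2$;
- unit vectors $\mathbf f_i$, $i\in A$, with pairwise inner products $-1/(m-1)$;
- unit vectors $\mathbf g_j$, $j\in B$, with coherence $o(\theta)$.

This is possible because $m=o(M)$. Define the unit columns
$$\begin{aligned}\mathbf D_0&=\beta\mathbf e_1+\sqrt{1-\beta^2}\,\mathbf e_2,\\ \mathbf D_i&=\alpha\mathbf e_1+\sqrt{1-\alpha^2}\,\mathbf f_i&&(i\in A),\\ \mathbf D_j&=-\beta\mathbf e_1+\zeta\mathbf e_2+\sqrt{1-\beta^2-\zeta^2}\,\mathbf g_j&&(j\in B).\end{aligned}$$
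The column $\mathbf D_0$ has inner product $\theta$ with every other column. Inner products within $A$, and between $A$ and $B$, equal $-\theta$. Those within $B$ equal $\theta(1/R+o(1))$ uniformly. Thus $\mathbf D$ is $\theta$-incoherent for large $k$.

Let $S\supset A$ with $0\notin S$. Put $Y=(c-p)/(1-p)$ and $X=(1+Y)/R$. Let $\mathbf x$ equal $X/m$ on $A$ and $Y/(k-m)$ on $S\setminus A$. For $\mathbf y=\mathbf D\mathbf x$, uniformly in $S$,
$$\begin{aligned}\langle\mathbf D_i,\mathbf y\rangle/\theta&\to RX-Y=1&&(i\in A),\\ \langle\mathbf D_j,\mathbf y\rangle/\theta&\to-X+\frac Y{c-p}+\frac YR=1&&(j\in S\setminus A),\\ \langle\mathbf D_0,\mathbf y\rangle/\theta&=X+Y=\Psi_c(p)>1.\end{aligned}$$
The first selection is therefore wrong. The fraction of such supports is
$$\frac{n-k}{n-m}\prod_{l=0}^{m-1}\frac{k-l}{n-l}\ge\Big(1-\frac kn\Big)\Big(\frac k{en}\Big)^m=(k/n)^{(p/c+o(1))k}.\tag{10}$$
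Let $p$ decrease to $cE(c)$ sufficiently slowly along the sequence. Theorem 1 supplies the matching upper bound.

*(b)* Take $\mathbf D_0=\mathbf e_1$ and $\mathbf D_j=\theta\mathbf e_1+\sqrt{1-\theta^2}\,\mathbf g_j$ for $j\ne0$. Let $\mathbf x$ be the indicator of any support that avoids $0$. The correct atoms have correlations $1+o(1)$, whereas $\mathbf D_0$ has correlation $k\theta\to c>1$. ∎

## Appendix E: Proof of Theorem 3

Theorem 1 gives the upper bound. For the lower bound, we may again take $d=1$. Fix $p\in(cE_0(c),1/2)$ and put $m=\lceil p/\theta\rceil$. Let $A$ consist of $m$ columns of one vertex, and let $\mathbf D_0$ be another column of that vertex.

Changing the signs of columns does not affect which supports are bad. We may thus assume that $\langle\mathbf D_0,\mathbf D_i\rangle=\theta$ for all $i\ne0$. All columns in $A$ change sign together, so their mutual inner products remain $-\theta$.

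Choose $S$ uniformly subject to $S\supset A$ and $0\notin S$. Put $X=p/(1-p)$ and $Y=c-p$, so that $\Psi:=X+Y=\Psi_c^0(p)>1$. Let $\mathbf x$ equal $X/m$ on $A$ and $Y/(k-m)$ on $B=S\setminus A$, and split $\mathbf D_S\mathbf x=\mathbf y_A+\mathbf y_B$ accordingly. Then
$$\|\mathbf y_A\|^2=\frac{X^2(1-(m-1)\theta)}m=\theta(X+o(1)),\qquad \|\mathbb E\mathbf y_B\|\le\frac{Y\|\mathbf D\|}{\sqrt{n-m-1}}=O(\theta).$$
The variance formula for sampling without replacement gives
$$\mathbb E\|\mathbf y_B-\mathbb E\mathbf y_B\|^2\le Y^2/(k-m)=\theta(Y+o(1)).$$
Hence $\mathbb E[\mathbf x^T\mathbf G_S\mathbf x]\le\theta(\Psi+o(1))$. By Markov's inequality, $\mathbf x^T\mathbf G_S\mathbf x<\theta\Psi^2$ with probability at least $1-1/\Psi-o(1)$.

Take such an $S$. Since $(k-1)\theta<1$, the matrix $\mathbf G_S$ is positive definite. For the coefficient vector $\mathbf G_S^{-1}\mathbf 1$, every correct atom has correlation $1$. By the Cauchy–Schwarz inequality, the correlation of $\mathbf D_0$ is
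$$\theta\,\mathbf 1^T\mathbf G_S^{-1}\mathbf 1\ge\frac{\theta(\mathbf 1^T\mathbf x)^2}{\mathbf x^T\mathbf G_S\mathbf x}>1.$$
A small perturbation makes all coefficients nonzero and keeps the first selection wrong. Thus a fraction bounded away from zero of the supports counted in (10) are bad. Let $p\downarrow cE_0(c)$. ∎

## Appendix F: Proof of Theorem 4

By the null space criterion [20], BP can fail on $S$ only if some $\mathbf z\in\ker\mathbf D$ has $\|\mathbf z\|_1=1$ and $\|\mathbf z_S\|_1\ge1/2$. Put $\mathbf H=\mathbf I-\mathbf D^T\mathbf D$. Then $\mathbf z=\mathbf H\mathbf z$, so $\|\mathbf z\|_\infty\le\theta$.

We use Maurey's sampling argument. Fix a small $\varepsilon>0$ and let $t=\lceil2\varepsilon^{-2}\log(4n)\rceil$. Draw $t$ independent indices $j$ with probabilities $|z_j|$, and average the vectors $\operatorname{sign}(z_j)\mathbf H_j$. By Hoeffding's inequality, some outcome $\hat{\mathbf z}$ satisfies $\|\hat{\mathbf z}-\mathbf z\|_\infty\le\varepsilon\theta$. Over all $\mathbf z$, there are at most $(2n)^t$ possible vectors $\hat{\mathbf z}$.

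Let $A=\{i:|\hat z_i|>2\varepsilon\theta\}$. On $A$ we have $|z_i|>\varepsilon\theta$, so $|A|\le1/(\varepsilon\theta)$. Outside $A$ we have $|z_i|\le3\varepsilon\theta$, so $|S\cap A|\ge1/(2\theta)-3\varepsilon k$. The bad fraction is therefore at most
$$(2n)^t\,2^{1/(\varepsilon\theta)}\,(k/n)^{1/(2\theta)-3\varepsilon k}.$$
Considering $n\le k^2$ and $n>k^2$ separately shows that $\log^2n=o(k\log(n/k))$. The first two factors thus do not affect the exponent. Let $\varepsilon\downarrow0$.

For the converse, put $m=\lceil(1+1/\theta)/2\rceil$, so that $m\le k$ for large $k$. Take a regular simplex with $2m$ unit vertices, split into halves $A$ and $A'$. Let the other columns be orthonormal and orthogonal to it. For every set $B$ of $k-m$ other columns, the signals $\mathbf 1_A+\mathbf 1_B$ and $-\mathbf 1_{A'}+\mathbf 1_B$ have the same measurements. Every decoder therefore fails on a fraction at least
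$$\binom{n-2m}{k-m}\Big/\binom nk=(k/n)^{(1/(2c)+o(1))k}$$
of the supports. ∎

## Appendix G: Proof of Theorem 5

*The matrix.* Put $J=\lceil1/((L-1)\theta)\rceil$ and $s=(L-1)J+1$. Then $J/k\to1/((L-1)c)<1$. The first $s$ columns are the unit vertices $\mathbf f_j$ of a regular simplex in a space $\mathcal H$ of dimension $s-1$. The other $n-s$ columns, called *outer*, are
$$\mathbf D_i=\varepsilon\mathbf a_i+\sqrt{1-\varepsilon^2}\,\mathbf g_i.$$
Here the $\mathbf g_i$ are orthonormal and orthogonal to $\mathcal H$, and the $\mathbf a_i$ are independent uniform unit vectors in $\mathcal H$. The matrix has $n-1$ rows and is $\theta$-incoherent for $0<\varepsilon\le\theta$.

*An ordering of the support.* Since $k\ll n\ll k^2$, almost every support contains at least one simplex column and $k-o(k)$ outer columns. Fix such an $S$ and a simplex index $j_0\in S$.

Start with $W=\emptyset$ and examine the outer indices $i\in S$ in increasing order. For each one, rank the simplex indices $j\notin W$ by
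$$\rho_j=|\langle\mathbf a_i,\mathbf P_W^\perp\mathbf f_j\rangle|/\|\mathbf P_W^\perp\mathbf f_j\|.$$
If $j_0$ is among the top $L-1$, skip $i$. Otherwise accept $i$ and add the top $L-1$ indices to $W$. Stop after $J$ acceptances, when only $j_0$ remains.

When $m\ge L\ge3$ simplex indices remain, their projections form a regular simplex with no two vertices parallel. The vector $\mathbf a_i$ is independent of the past. Hence the $\rho_j$ are exchangeable and almost surely positive and distinct, and the probability of a skip is $(L-1)/m$. The expected total number of skips is at most
$$\sum_{l=0}^{J-1}\frac{L-1}{1+(L-1)l}=O(\log k).$$
By Markov's inequality, the procedure finishes with probability $1-o(1)$. By averaging, we can fix the $\mathbf a_i$ so that it finishes, with all rankings strict and all $\rho_j$ positive, for a fraction $1-o(1)$ of the supports.

*The signal.* Consider an accepted index $i$. Let $T$ consist of the earlier accepted indices and the current set $W$. As $\varepsilon\to0$ with all other parameters fixed,
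$$\mathbf P_T^\perp\mathbf D_i=\mathbf g_i+\varepsilon\mathbf P_W^\perp\mathbf a_i+O(\varepsilon^2).$$
For this residual, $i$ has score $1+O(\varepsilon)$. A remaining simplex index $j$ has score $\varepsilon\rho_j+O(\varepsilon^2)$, and every other unselected outer index has score $O(\varepsilon^2)$. There are finitely many supports, so one sufficiently small $\varepsilon$ works for all of them: the $L$ largest scores belong, strictly, to $i$ and the $L-1$ indices that the procedure adds.

We now use rapidly decaying coefficients, as in the reachability arguments of [5]. Give the $l$-th accepted index $i_l$ the coefficient $\eta^l$, and give all other indices of $S$ the coefficient $\eta^{J+1}$. For small $\eta>0$, induction shows that the residual before iteration $l\le J$ is $\eta^l(\mathbf P_T^\perp\mathbf D_{i_l}+O(\eta))$, and that MOLS follows the procedure.

After $J$ iterations, $\mathbf f_{j_0}$ lies in the span of the selected simplex columns. Its score is zero from then on. Since $n>Lk$, every later iteration can select $L$ other indices whose scores are at least as large. Thus MOLS can stop without selecting $j_0$, and $S$ is bad. ∎
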